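\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{dfn}{Definition}[section]
\newtheorem{asn}{Assumption}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Identification of Regressions with Nonclassical Errors\\ in all Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies regressions in which the outcome and every regressor are measured once, each with an error whose distribution depends in an unknown way on the true value. There are no instruments, and no variable is known to be correctly measured. First, we show that with two or more regressors the coefficients, the joint distribution of the true variables, and the conditional distributions of all the errors are identified. The errors must be conditionally independent and mildly ill-posed, and the density of the regressors must not solve an explicit difference equation. No smooth positive density on a bounded rectangle solves it. The result holds for nonparametric additive models with monotone components and an unknown link, and it fails with a single regressor. Second, we give an estimator of the linear coefficients that solves a convex program and converges at the root-$n$ rate.
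\end{abstract}

\section{Introduction}

Corrections for measurement error usually assume that the errors are classical, meaning independent of the true values. Validation studies often find instead that a reporting error is related to the quantity being reported \citep{bound}. The usual remedy is an instrument or a second measurement for each mismeasured variable, which few data sets provide.

With classical errors, much is known about what one measurement of each variable identifies. \citet{reiersol} characterizes identification of the slope on a single regressor, and \citet{benmoshe} does so for several regressors. \citet{sh} treat a nonparametric function of one regressor, \citet{bdl} additive models whose other regressors are correctly measured, and \citet{gassiat} multivariate signals with tails lighter than normal. \citet{benmoshe} points to two boundaries of this theory. He leaves open nonlinear functions of several mismeasured regressors, and he remarks that dependence between the regressors and the errors destroys identification unless there is additional information.

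Work on nonclassical errors mostly supplies such information. \citet{hs} and \citet{ez} use an instrument, and \citet{hu} uses three measurements of a latent vector. The results closest to ours are those of \citet{chl}, for one discrete regressor, and \citet{hss}, for one continuous regressor. They need no additional data, but they keep one classical error, the one in the outcome.

Our main contribution is to show that no classical error is needed once there are two regressors. Each error, including the one in the outcome, may depend in an unknown way on the variable that it contaminates. We prove that the entire model is identified unless the density of the regressors solves a first order difference equation. This never happens for a smooth positive density on a bounded rectangle, and it is nongeneric on $\R^p$. The theorem covers additive models with unknown monotone components and an unknown link, so it crosses both of the boundaries above. We also show that it fails with one regressor, and that it fails when the difference equation has a bounded solution with bounded derivatives.

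A count suggests why a second mismeasured regressor helps. With $p$ regressors the observed density has $p+1$ arguments. The unknowns are a density with $p$ arguments and $p+1$ conditional densities with two arguments each. The data are richer than every unknown exactly when $p\geq 2$.

Characteristic functions no longer factor in this setting, so we use a different strategy. An additive relation among latent variables yields linear operators, one for each observable, whose sum annihilates the observed distribution. We show that these operators are essentially unique. For finite arrays such a family of operators is called a derivation, and \citet{bkw} use the eigenvectors of derivations to recover hidden sparsity patterns. We need a counterpart for continuous variables, where the operators are unbounded, together with primitive conditions for uniqueness.

Our second contribution is an estimator for the linear model. It uses infinitely many moment equations that are linear in the coefficients and in the nuisance parameters. It converges at the root-$n$ rate although none of the error distributions is known or parametrized.

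Two limits should be stated at the outset. The errors must be independent of each other given the true values. Also, the errors that generate the data must be mildly ill-posed. This allows Laplace errors, gamma errors, and nonparametric families of heteroskedastic errors, but not normal errors, so our theorem does not contain the classical ones. The competing models that we rule out are not subject to this second restriction.

Section \ref{se:id} gives the model and the identification theorems, and Section \ref{se:est} gives the estimator. Proofs are collected in the appendix.

\textbf{Notation.} Smooth means infinitely differentiable. We write $\D(O)$ for the smooth functions with compact support in an open set $O$, and $\D=\D(\R)$. A generalized function is a continuous linear functional on $\D(O)$. The vectors $\bm e_1,\ldots,\bm e_p$ are the standard basis of $\R^p$, and $\bm e_0=\bm 0$. For $\bm u\in\R^p$ let $\ell_0(\bm u)=u_1+\cdots+u_p$ and $\ell_k(\bm u)=u_k$, $k\geq1$. The subscript $-k$ removes coordinate $k$ from a list indexed by $0,\ldots,p$. Equalities between random variables hold almost surely, and $\ii=\sqrt{-1}$.

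\section{Identification}\label{se:id}

Consider the model
\begin{align}
\left\{\begin{array}{rcl}
\bm X&=&\bm X^*+\bm\eta,\\
Y&=&Y^*+\eps,\\
g_0(Y^*)&=&g_1(X_1^*)+\cdots+g_p(X_p^*),
\end{array}\right.\label{eq:main}
\end{align}
where only $\bm X\in\R^p$ and $Y\in\R$ are observed and $g_0,\ldots,g_p$ are unknown one-to-one Borel functions. The \emph{linear model} is the case $Y^*=\alpha+\bm\beta'\bm X^*$ with all $\beta_k\neq0$, that is, $g_0(y)=y-\alpha$ and $g_k(x)=\beta_kx$. The error $\eps$ combines the regression disturbance and any measurement error in the outcome.

To treat all variables alike, write $X_0=Y$, $X_0^*=Y^*$, $\eta_0=\eps$, and
\[
U_0=-g_0(Y^*),\qquad U_k=g_k(X_k^*),\quad k\geq 1,\qquad \bm U=(U_1,\ldots,U_p)'.
\]
Then $U_0+\cdots+U_p=0$, and conditioning on $U_k$ is the same as conditioning on $X_k^*$. Fix a known measure of location $\mathcal M$, such as the mean, the median, or the mode. The following assumption defines the class of models within which we prove identification.

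\begin{asn}\label{as:model} For $k=0,\ldots,p$,
\begin{enumerate}[(i)]
\item $\eta_k$ is independent of $(X_j^*,\eta_j)_{j\neq k}$ given $X_k^*$,
\item $\mathcal M$ applied to the distribution of $X_k$ given $X_k^*$ equals $X_k^*$,
\item if $h(X_k^*)$ is integrable and $E[h(X_k^*)\mid X_k]=0$ then $h(X_k^*)=0$,
\item $U_k$ has finite moments of all orders.
\end{enumerate}
\end{asn}

Part (i) lets the variance, skewness, and every other feature of an error vary with the true value. Parts (ii) and (iii) are centering and completeness conditions of the kind used by \citet{hs}. In the linear model with $\mathcal M$ the mean, part (iv) follows from Jensen's inequality if the observables have all moments.

The remaining conditions are imposed only on the model that generates the data.

\begin{dfn}\label{df:reg}
For random variables $X$ and $U$, let $\mathcal E$ be the set of bounded functions $\psi$ such that $E[\psi(X)\mid U]=\phi(U)$ for some $\phi\in\D$. We call $X$ a regular measurement of $U$ if
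\begin{enumerate}[(i)]
\item every $\phi\in\D$ arises in this way, and
\item whenever $h(X)$ is integrable and $E[h(X)\psi(X)]=0$ for all $\psi\in\mathcal E$, we have $h(X)=0$.
\end{enumerate}
\end{dfn}

Part (i) says that smooth functions of the true value have bounded unbiased estimators. This is what we mean by mildly ill-posed, and it extends the notion of an ordinary smooth error \citep{fan} to nonclassical errors. Part (ii) is automatic if $U$ is bounded and $E[\psi(X)\mid U=u]$ is smooth in $u$ for all $\psi\in\D$. Regularity is preserved by one-to-one transformations of $X$ and by applying a diffeomorphism of $\R$ to $U$.

\begin{lma}\label{lm:reg}
$X$ is a regular measurement of $U$ in each of the following cases.
\begin{enumerate}[(i)]
\item $X=U+\eta$, with $\eta$ independent of $U$ and $|E[e^{\ii t\eta}]|\geq c(1+|t|)^{-N}$ for some $c,N>0$.
\item $X=U+\sigma(U)\xi$, where $U$ is bounded, $\sigma$ is any smooth positive function on $\R$, and $\xi$ is standard Laplace and independent of $U$.
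\item $X$ is the position, at an independent exponential time, of a Feller process on $\R$ started at $U$ whose generator has $\D$ as a core.
\end{enumerate}
\end{lma}

Case (iii) describes an error that accumulates through small shocks and jumps with level-dependent sizes and rates. The researcher need not know which case applies, or whether any of them does.

\begin{asn}\label{as:true}\
\begin{enumerate}[(i)]
\item $\bm U$ has a density $f=\bar f\,1_C$, where $\bar f$ is smooth and positive on $\R^p$ and $C=I_1\times\cdots\times I_p$ is a product of closed intervals, bounded or not.
\item $X_k$ is a regular measurement of $U_k$, for $k=0,\ldots,p$.
\end{enumerate}
\end{asn}

Let $C^\circ$ be the interior of $C$ and $J_k=\ell_k(C^\circ)$. With classical errors, the obstacle to identification is normality. The next definition gives the obstacle here.

\begin{dfn}\label{df:exc}
The density $f$ is exceptional if there are $s\neq0$ and smooth functions $a_k$ on $J_k$ such that
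\begin{align}
a_0(u_1+\cdots+u_p)f(\bm u)=\sum_{k=1}^pa_k(u_k)f(\bm u-s\bm e_k),\qquad\bm u\in C^\circ,\label{eq:diff}
\end{align}
and at least one of the $p+1$ terms is not identically zero.
\end{dfn}

For example, $f$ is exceptional if $U_1$ is independent of $(U_2,\ldots,U_p)$ and has a density $f_1$ that is positive on $\R$. Take $a_0=1$, $a_1(u)=f_1(u)/f_1(u-s)$, and the other $a_k$ equal to zero. The following lemma shows that such densities are rare.

\begin{lma}\label{lm:exc}
Suppose that $p\geq2$ and that Assumptions \ref{as:model}(iv) and \ref{as:true}(i) hold.
\begin{enumerate}[(i)]
\item If $C$ is bounded then $f$ is not exceptional.
\item Let $C=\R^p$ and let $d$ be even and larger than a constant that depends only on $p$. For Lebesgue almost every positive polynomial $P$ of degree at most $d$, the density proportional to $Pf$ is not exceptional.
\item Let $f$ be normal, let $\bm\omega_1,\ldots,\bm\omega_p$ be the columns of its inverse covariance matrix, and let $\bm\omega_0=\bm0$. Then $f$ is exceptional if and only if $\bm\omega_j-\bm\omega_k$ lies in the span of $\nabla\ell_j$ and $\nabla\ell_k$ for some $0\leq j<k\leq p$. For $p\geq3$ this holds only on a null set of covariance matrices.
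\end{enumerate}
\end{lma}

We can now state the main result.

\begin{thm}\label{th:id}
Let $p\geq2$. Suppose that \eqref{eq:main} and Assumptions \ref{as:model} and \ref{as:true} hold and that $f$ is not exceptional. Consider any other model, with functions $\wt g_k$, that satisfies \eqref{eq:main} and Assumption \ref{as:model} and gives the same distribution of $(\bm X,Y)$. Then it gives the same distribution of $(\bm X^*,Y^*,\bm\eta,\eps)$, and there are constants $\lambda\neq0$ and $c_k$ such that
\[
\wt g_k(X_k^*)=\lambda g_k(X_k^*)+c_k,\qquad k=0,\ldots,p.
\]
\end{thm}

The constants reflect the normalization that \eqref{eq:main} leaves free. The other model may have discrete or singular latent variables, discontinuous functions $\wt g_k$, and normal errors.

We sketch the argument here and give the details in Section \ref{ap:id}. Given a smooth function $\phi$ of $U_k$, take an unbiased estimator of it and compute the conditional mean of that estimator in the other model. This gives a function $G_k\phi$ of the other model's latent variable $\wt U_k$. Through the maps $G_k$, the relation $\sum_k\wt U_k=0$ becomes a version of \eqref{eq:diff} in which the $a_k$ are generalized functions that also depend on $s$. Since $f$ is not exceptional, they are concentrated at $s=0$. Multiplication by $\wt U_k$ therefore corresponds to a differential operator in $U_k$. Its powers correspond to powers of $\wt U_k$, and regularity bounds all of them in terms of a fixed number of derivatives. The operator must then have order zero, and this forces $\wt U_k$ to be an affine function of $U_k$.

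Theorem \ref{th:id} and Lemma \ref{lm:exc}(i) give a result for the linear model that has no exceptional cases.

\begin{cor}\label{co:lin}
Suppose that the linear model holds with $p\geq2$, that $\bm X^*$ has a smooth positive density on a compact rectangle, and that Assumptions \ref{as:model} and \ref{as:true}(ii) hold. Then $\alpha$, $\bm\beta$, the distribution of $\bm X^*$, and the conditional distributions of the errors are identified among all models satisfying \eqref{eq:main} and Assumption \ref{as:model}.
\end{cor}

Neither the restriction $p\geq2$ nor the condition on $f$ can be dropped from Theorem \ref{th:id}.

\begin{thm}\label{th:non}
Suppose that the linear model holds, that $\bm X^*$ has all moments, and that the errors are Laplace and independent of each other and of $\bm X^*$. Let $\mathcal M$ be the mean.
\begin{enumerate}[(i)]
\item If $p=1$ and $X^*$ is bounded and nondegenerate, then every number close enough to $\beta$ is the slope of an observationally equivalent linear model satisfying Assumption \ref{as:model}.
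\item Let $p\geq2$ and let Assumption \ref{as:true}(i) hold with $C=\R^p$. Suppose that $f$ is exceptional with the $a_k$ and their first derivatives bounded. Then there is an observationally equivalent model satisfying \eqref{eq:main} and Assumption \ref{as:model} in which some $\wt g_k$ is not affine.
\end{enumerate}
\end{thm}

Part (ii) applies, for instance, when one regressor is logistic and independent of the others. It concerns the additive model. We do not claim that the condition on $f$ is necessary when linearity is imposed.

\section{Estimation}\label{se:est}

This section estimates the linear model with $E[\eta_k\mid X_k^*]=0$ and bounded regressors. As in the identification proof, each error distribution enters through one unknown linear operator. Let $W_k=\arctan X_k$ and $\bm W=(W_0,\ldots,W_p)'$, and let $\mathcal A$ be the space of smooth $2\pi$-periodic functions.

\begin{asn}\label{as:est}\
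\begin{enumerate}[(i)]
\item The data are $n$ independent copies of $(\bm X,Y)$, which has finite second moments, and $(\alpha,\bm\beta)$ lies in a known compact convex set $\mathcal B$.
\item For $k=0,\ldots,p$ and $\psi\in\mathcal A$, both $E[\psi(W_k)\mid U_k]$ and $E[\eta_k\psi(W_k)\mid U_k]$ are smooth functions on the support of $U_k$. Every smooth function on that support is of the first form.
\end{enumerate}
\end{asn}

Part (ii) holds for the heteroskedastic errors in Lemma \ref{lm:reg}(ii), because the unbiased estimators constructed in its proof belong to $\D$.

To obtain moment equations, write $Y-\alpha-\bm\beta'\bm X=\sum_k\gamma_k\eta_k$ with $\gamma_0=1$ and $\gamma_k=-\beta_k$. By Assumption \ref{as:est}(ii), for each integer $m$ there are numbers $c_k^*(m,r)$, which we take to be zero when $m=0$, such that
\begin{align}
E[\gamma_k\eta_ke^{\ii mW_k}\mid U_k]=\sum_{r\in\mathbb Z}c_k^*(m,r)E[e^{\ii rW_k}\mid U_k].\label{eq:c}
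\end{align}
By Assumption \ref{as:model}(i), the following moments therefore vanish at $(\alpha,\bm\beta,c^*)$ for every $\bm m\in\mathbb Z^{p+1}$:
\[
H(\bm m;a,\bm b,c)=E\big[(Y-a-\bm b'\bm X)e^{\ii\bm m'\bm W}\big]-\sum_{k=0}^p\sum_{r\in\mathbb Z}c_k(m_k,r)E\big[e^{\ii rW_k+\ii\bm m_{-k}'\bm W_{-k}}\big].
\]
Let $H_n$ be the sample analog of $H$. Fix $B>0$ and an integer $\kappa\geq1$, and let $\pi(\bm m)=\prod_k(1+|m_k|)^{-\kappa-2}$. The estimator $(\widehat\alpha,\widehat{\bm\beta},\widehat c)$ is any solution of
\begin{align}
\min\ \sum_{\bm m}\pi(\bm m)|H_n(\bm m;a,\bm b,c)|\quad\text{subject to}\quad(a,\bm b)\in\mathcal B,\quad|c_k(m,r)|\leq\frac{B|m|^\kappa}{(1+|r|)^2}.\label{eq:est}
\end{align}
The problem is convex. It has a solution because the constraint set is compact and the objective is continuous in the product topology.

The root-$n$ rate uses one more condition on the regressors. Let $\mathcal P=\partial_1\partial_2(\partial_1-\partial_2)$, which annihilates every function of a single $\ell_k(\bm u)$, and let $\omega=\mathcal P\ln f$.

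\begin{asn}\label{as:rank}
The rectangle $C$ is bounded, and the $p+1$ functions $\partial_1\omega,\ldots,\partial_p\omega$ and $3\omega+\sum_ku_k\partial_k\omega$ are linearly independent on $C^\circ$.
\end{asn}

The assumption excludes truncated normal regressors, for which $\omega=0$. It holds when $\ln f$ equals $(u_1\cdots u_p)^3$ plus a constant. A Gram determinant then shows that, for any $f$, it holds for the density proportional to $f\exp(t(u_1\cdots u_p)^3)$ for all but finitely many $t$.

\begin{thm}\label{th:est}
Suppose that the linear model holds with $p\geq2$ and $\mathcal M$ the mean, and that Assumptions \ref{as:model}, \ref{as:true}(i), \ref{as:est}, and \ref{as:rank} hold. There are constants $B_0$ and $\kappa_0$, depending on the model, such that for any fixed $B\geq B_0$ and $\kappa\geq\kappa_0$,
\[
E\big[\,|\widehat\alpha-\alpha|+\|\widehat{\bm\beta}-\bm\beta\|\,\big]=O(n^{-1/2}).
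\]
\end{thm}

The proof shows that certain functions of $(\bm X,Y)$ are uncorrelated with every error and correlated with the true regressors. They are instruments built from the data, as in \citet{lewbel}, and they remove the nuisance parameters in the manner of \citet{bonhomme}. The estimator does not need to compute them.

\section{Conclusion}

An additive relation among three or more latent variables can identify how each of them is mismeasured. Under our conditions, one nonclassical measurement of each variable determines the regression, the latent distribution, and all the error distributions, and linear coefficients can be estimated at the parametric rate. We have not treated normal errors or nonadditive regression functions. The limit distribution of the estimator and its behavior in finite samples also remain to be studied.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lm:reg}}

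Write $K\psi(u)=E[\psi(X)\mid U=u]$ and fix $\phi\in\D$.

(i) Let $\varphi_\eta$ be the characteristic function of $\eta$ and $\widehat\phi$ the Fourier transform of $\phi$. The function $\psi(x)=(2\pi)^{-1}\int e^{\ii tx}\widehat\phi(t)/\varphi_\eta(t)\,dt$ is bounded and $K\psi=\phi$. If $h(X)$ is orthogonal to all such $\psi(X)$, then the continuous, polynomially bounded function $E[h(X)e^{\ii tX}]/\varphi_\eta(t)$ is orthogonal to every $\widehat\phi$. It is therefore zero, and so is $h(X)$.

(ii) For $\theta\in\D$, integration by parts gives $\sigma^2K\theta''=K\theta-\theta$. Take $\chi\in\D$ with $0\leq\chi\leq1$ and $\chi=1$ on the support of $U$. The map $\theta\mapsto\chi K\theta$ is a contraction on the continuous functions supported in $\operatorname{supp}\chi$, because the probability that $u+\sigma(u)\xi$ falls outside that set is bounded away from zero on it. Hence there is a solution of $\theta=\chi(K\theta-\sigma^2\phi)$.

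If $\theta$ has $m$ continuous derivatives, the $m$-th derivatives of $E[\theta(u+\sigma\xi)]$ in $(u,\sigma)$ have the form $E[\xi^j\theta^{(m)}(u+\sigma\xi)]$. These are continuously differentiable because $z^je^{-|z|}$ is Lipschitz and piecewise smooth. By induction $\theta\in\D$, and $K\theta''=\phi$ on the support of $U$. Finally, $K\psi$ is smooth for every $\psi\in\D$, so $\D\subset\mathcal E$ and Definition \ref{df:reg}(ii) holds.

(iii) Let $\mathcal L$ be the generator, scaled so that the exponential time has mean one. Then $K=(I-\mathcal L)^{-1}$, so $\psi=\phi-\mathcal L\phi$ satisfies $K\psi=\phi$. Since $\D$ is a core, these $\psi$ are dense in the continuous functions that vanish at infinity. This gives Definition \ref{df:reg}(ii).

\subsection{Proof of Lemma \ref{lm:exc}}

Given a solution of \eqref{eq:diff} and $k\geq1$, call $t\in J_k$ null if $a_k(t)=0$ or $t-s\notin I_k$. We first show that if each of $J_1,\ldots,J_p$ contains an open interval of null points, then all terms of \eqref{eq:diff} vanish. Let $B_k$ be maximal such intervals. By \eqref{eq:diff}, $a_0=0$ on $B_1+\cdots+B_p$. Suppose that an endpoint $t$ of $B_k$ lies in $J_k$, and fix $u_j\in B_j$ for the other $j\geq 1$. Since $p\geq2$ and the $B_j$ are open, $\ell_0(\bm u)\in B_1+\cdots+B_p$ for all $u_k$ near $t$. By \eqref{eq:diff} these $u_k$ are null, contrary to maximality. Hence $B_k=J_k$ for all $k$.

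(i) If $s>0$, the points at distance less than $s$ from the lower end of $I_k$ are null. If $s<0$, use the upper end.

(ii) There is a finite nonempty $\Gamma\subset\mathbb Z^p$ in which every nonempty level set of every $\ell_k$ has at least $p+1$ points. To find it, start from $\{1,\ldots,m\}^p$ with $m>2p^2$ and repeatedly delete any level set with at most $p$ remaining points. There are at most $2pm$ level sets, so at most $2p^2m<m^p$ points are deleted.

Form a matrix with a row for each $\bm\nu\in\Gamma$ and a column for each level set of each $\ell_k$. In row $\bm\nu$, put a variable $y_{\bm\nu,k}$ in the column of the level set of $\ell_k$ that contains $\bm\nu$, for $k=0,\ldots,p$, and zeros elsewhere. Each row has $p+1$ nonzero entries and each column has at least $p+1$. By Hall's theorem the columns can be matched to distinct rows. All variables are distinct, so the corresponding maximal minor $D(y)$ is a nonzero polynomial.

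Evaluating \eqref{eq:diff} at the points $2s\bm\nu$ gives a linear system for the values of the $a_k$. Its matrix is the one above, with $y_{\bm\nu,0}=-f(2s\bm\nu)$ and $y_{\bm\nu,k}=f(2s\bm\nu-s\bm e_k)$. If $D(y)\neq0$, the same holds after any small translation of the points. The $a_k$ then vanish on open intervals and the solution is trivial. So an exceptional density has $D(y)=0$ for some $s\neq0$, and for the same $s$ it has $D(y')=0$, where $y'$ is built from a fixed translate $\Gamma'\subset\mathbb Z^p$ of $\Gamma$ that is disjoint from it.

The points $2s\bm\nu-s\bm e_k$, for $\bm\nu\in\Gamma\cup\Gamma'$ and $0\leq k\leq p$, are distinct. If $d\geq2(p+1)|\Gamma|$, a polynomial of degree at most $d$ can take any values at them. So the map from $(P,s)$ to the vector $(y,y')$ computed from $Pf$ is a submersion. The set $\{D(y)=D(y')=0\}$ is a finite union of manifolds of codimension at least two, and hence so is its preimage. The projection of the preimage onto the space of polynomials has measure zero.

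(iii) After division by $f$ and rescaling of the $a_k$, equation \eqref{eq:diff} reads $\sum_{k=0}^p\tau_k=0$ with $\tau_k=a_k(\ell_k(\bm u))\exp(s\bm\omega_k'\bm u)$. If the stated condition holds for $(j,k)$, exponential functions $a_j$ and $a_k$ give $\tau_j+\tau_k=0$. Otherwise, for each $j\neq k$ there is a $\bm z$ with $\ell_j(\bm z)=\ell_k(\bm z)=0$ and $\bm z'(\bm\omega_k-\bm\omega_j)\neq0$. The operator $\bm z'\nabla-s\bm z'\bm\omega_j$ annihilates $\tau_j$ and multiplies $\tau_k$ by a nonzero constant. Applying the product of these commuting operators over $j\neq k$ gives $\tau_k=0$. For $p\geq3$, the condition for each pair is a nontrivial linear restriction on the inverse covariance matrix.

\subsection{Two auxiliary lemmas}

Suppose that $p\geq2$ and that Assumption \ref{as:true}(i) holds. On $\R^{p+1}$ we use both the coordinates $(u_0,\ldots,u_p)$ and the coordinates $(\bm u,s)$, where $s=u_0+\cdots+u_p$. The \emph{marginal} of a function $F$ under a linear surjection is the density of the image of $F(\bm u)d\bm u$.

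For $k\geq1$, describe $u_{-k}$ by $v=-\sum_{j\neq k}u_j$ and $\bm w=(u_j)_{j\neq0,k}$. Write $\bar f(v,\bm w)$ for $\bar f$ with $v$ as its $k$-th argument, and let $C_k=\prod_{j\neq0,k}I_j$. Fix $\chi_k\in\D(C_k^\circ)$ with integral one. For $\Phi\in\D(\R^p)$ and $h\in\D$ define
\[
\rho_k\Phi(v)=\int_{C_k}\Phi(v,\bm w)\bar f(v,\bm w)\,d\bm w,\qquad\sigma_kh(v,\bm w)=\frac{h(v)\chi_k(\bm w)}{\bar f(v,\bm w)}.
\]
For $k=0$, let $O$ be the set of $\bm u\in\R^p$ with $u_j\in J_j$ for at least one $j\geq 1$. For $\Phi\in\D(O)$, let $\rho_0\Phi$ be the marginal of $\Phi f$ under $\ell_0$. It belongs to $\D(J_0)$: by a partition of unity we may assume that $u_j\in J_j$ on the support of $\Phi$ for a fixed $j$, and then compute the marginal by solving for $u_j$. For $h\in\D(J_0)$ let $\sigma_0h=h(\ell_0)\chi_0/\bar f\in\D(C^\circ)$. Here $\chi_0$ is a smooth function on $C^\circ$, built by a partition of unity, whose marginal under $\ell_0$ is one on $J_0$ and on whose support $\ell_0$ is a proper map to $J_0$.

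In all cases $\rho_k\sigma_kh=h$. Moreover,
\begin{align}
E[\Phi(U_{-k})\mid U_k]=0\quad\text{if $\rho_k\Phi=0$ on $J_k$}.\label{eq:rho}
\end{align}

Let $J$ be the disjoint union of $J_0,\ldots,J_p$. For $\Theta\in\D(C^\circ\times\R)$, define $R\Theta\in\D(J\times\R)$ by letting $R\Theta(\cdot,s)$ on $J_k$ be the marginal of $\Theta(\bm u,s)\bar f(\bm u-s\bm e_k)$ under $\ell_k$. Equivalently,
\begin{align}
R\Theta(t,s)=\begin{cases}\rho_k[\Theta|_{u_k=t}](t-s),&t\in J_k,\ k\geq1,\\ \rho_0[\Theta|_{u_0=s-t}](t),&t\in J_0.\end{cases}\label{eq:R}
\end{align}
The first lemma is a dual form of the familiar device of integrating a functional equation to show that its solutions are smooth.

\begin{lma}\label{lm:Q}
There are a compact set $J^*\subset J$ and a smooth function $q(t,t',s)$ on $J\times J\times\R$, zero for $t\notin J^*$, with the following property. For every $V\in\D(J\times\R)$, the function $V-QV$ is in the range of $R$, where $QV(t,s)=\int_Jq(t,t',s)V(t',s)\,dt'$.
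\end{lma}

\begin{proof}
Fix a compact rectangle in $C^\circ$ with nonempty interior, and let $J^*$ be the union of its images under the $\ell_k$. Call a point of $J$ good if it has a neighborhood $N$ such that the conclusion holds, for some $q$, for all $V\in\D(N\times\R)$. By a partition of unity it is enough to show that all points are good.

Let $\bm x\in C^\circ$ and suppose that for each $j\neq k$ the point $\ell_j(\bm x)\in J_j$ is good or interior to $J^*$. We claim that $\ell_k(\bm x)\in J_k$ is good. Choose $\chi\in\D(C^\circ)$, supported close to $\bm x$, whose marginal under $\ell_k$ equals one on a neighborhood $N$ of $\ell_k(\bm x)$. For $V\in\D(N\times\R)$ put
\[
\Theta(\bm u,s)=V(\ell_k(\bm u),s)\chi(\bm u)/\bar f(\bm u-s\bm e_k).
\]
Then $R\Theta=V$ on $J_k\times\R$. On $J_j\times\R$, $j\neq k$, the function $R\Theta$ is an integral transform of $V$. Its kernel is the marginal of $\chi(\bm u)\bar f(\bm u-s\bm e_j)/\bar f(\bm u-s\bm e_k)$ under $(\ell_j,\ell_k)$. This map is onto $\R^2$ because $p\geq2$, so the kernel is smooth, and it vanishes unless its first argument is close to $\ell_j(\bm x)$. If $\ell_j(\bm x)$ is interior to $J^*$, this part of $V-R\Theta$ already has the required form. If $\ell_j(\bm x)$ is good, apply the conclusion at that point and compose the two kernels. This proves the claim.

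In particular, the interior points of $J^*$ are good. For $k\geq1$ let $B_k$ be a maximal open interval of good points in $J_k$. By the claim, the points of $B_1+\cdots+B_p\subset J_0$ are good. If an endpoint $x_k$ of $B_k$ were in $J_k$, choose $x_j\in B_j$ for the other $j\geq1$. Then $\ell_0(\bm x)\in B_1+\cdots+B_p$, so $x_k$ would be good, contrary to maximality. Hence $B_k=J_k$ and all points are good.
\end{proof}

\begin{lma}\label{lm:V}
Let $\V$ be a linear subspace of $\D(J\times\R)$ that contains the range of $R$ and is closed under multiplication by smooth functions of $s$. Let $S\subset\R$ be open. Suppose that for each $s_0\in S$, the only smooth function $a$ on $J$ with $\int_Ja(t)V(t,s_0)\,dt=0$ for all $V\in\V$ is $a=0$. Then $\D(J\times S)\subset\V$.
\end{lma}

\begin{proof}
Fix $s_0\in S$ and write $Q_s$ for the operator with kernel $q(\cdot,\cdot,s)$. By Lemma \ref{lm:Q}, a generalized function $a$ on $J$ that annihilates every $V(\cdot,s_0)$, $V\in\V$, satisfies $a(h)=a(Q_{s_0}h)$. So it is a smooth function, and hence zero. By the Hahn--Banach theorem the functions $V(\cdot,s_0)$ are dense in $\D(J)$.

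Consider the continuous functions $F$ on $J^*$ with the supremum norm. Partition $J^*$ into short intervals $N_l$ and pick $t_l\in N_l$. Then $Q_{s_0}$ is close in operator norm to $F\mapsto\sum_lh_l\int_{N_l}F$, where $h_l=q(\cdot,t_l,s_0)$. By density, choose $V_l\in\V$ with $Q_{s_0}V_l(\cdot,s_0)$ uniformly close to $Q_{s_0}h_l$. The operator
\[
E_sF=Q_s^2F-\sum_lQ_sV_l(\cdot,s)\int_{N_l}F
\]
depends smoothly on $s$, and it has norm less than one for $s$ in an open interval $S_0$ around $s_0$.

For $V\in\D(J\times S_0)$ put $F(\cdot,s)=(I-E_s)^{-1}Q_sV(\cdot,s)$ and $z_l(s)=\int_{N_l}F(t,s)\,dt$. The identity $F=QV+E_sF$ shows that $F$, extended by zero, belongs to $\D(J\times\R)$. Also,
\[
QV=(F-Q^2F)+\sum_lQ(z_lV_l).
\]
By Lemma \ref{lm:Q}, applying $Q$ changes a test function by an element of $\V$. So the right side is in $\V$, and then so is $V$. A partition of unity in $s$ completes the proof.
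\end{proof}

Let $Z$ be the open set of $(t,s)$ with $t\in J_k$ and $t-s\notin I_k$ for some $k\geq1$. Let $\V_1$ be the sum of the range of $R$ and $\D(Z)$. Suppose that a smooth function $a=(a_0,\ldots,a_p)$ on $J$ is orthogonal to $V(\cdot,s_0)$ for all $V\in\V_1$. Then
\begin{align}
\sum_{k=0}^pa_k(\ell_k(\bm u))\bar f(\bm u-s_0\bm e_k)=0\ \text{ on }C^\circ,\qquad a_k(t)=0\ \text{ if $k\geq1$ and $t-s_0\notin I_k$}.\label{eq:orth}
\end{align}
The second condition lets us replace $\bar f$ by $f$ in the first, which is then \eqref{eq:diff} up to the sign of $a_0$. If $s_0\neq0$ and $f$ is not exceptional, it follows that $a=0$. By Lemma \ref{lm:V},
\begin{align}
\D(J\times(\R\setminus\{0\}))\subset\V_1\quad\text{if $f$ is not exceptional}.\label{eq:V1}
\end{align}

\subsection{Proof of Theorem \ref{th:id}}\label{ap:id}

Tildes mark the objects of the other model. Let $\mu$ be the distribution of $(U_0,\ldots,U_p)$, let $K_k\psi(u)=E[\psi(X_k)\mid U_k=u]$, and let $\mathcal E_k$ be the set in Definition \ref{df:reg} for $(X_k,U_k)$. By Assumption \ref{as:model}(i) and observational equivalence, for bounded $\psi_j$,
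\begin{align}
E\Big[\prod_{j=0}^pK_j\psi_j(U_j)\Big]=E\Big[\prod_{j=0}^p\psi_j(X_j)\Big]=E\Big[\prod_{j=0}^p\wt K_j\psi_j(\wt U_j)\Big].\label{eq:obs}
\end{align}

\textbf{Step 1: Transporting test functions.} We first show that, for integrable $r(\wt U_k)$,
\begin{align}
E\Big[r(\wt U_k)\prod_{j\neq k}\wt K_j\psi_j(\wt U_j)\Big]=0\ \text{ for all }\psi_j\in\mathcal E_j\quad\text{implies}\quad r(\wt U_k)=0.\label{eq:tot}
\end{align}
Fix $j\neq k$ and let $h(\wt U_j)$ be the conditional mean, given $\wt U_j$, of the product of all the other factors. Then $E[h(\wt U_j)\psi_j(X_j)]=0$ for all $\psi_j\in\mathcal E_j$. Definition \ref{df:reg}(ii) gives $E[h(\wt U_j)\mid X_j]=0$, and completeness gives $h(\wt U_j)=0$. So $\wt K_j\psi_j$ may be replaced by any bounded function. Doing this for each $j\neq k$ in turn gives $E[r(\wt U_k)\mid\wt U_{-k}]=0$. Since $\wt U_k=-\sum_{j\neq k}\wt U_j$, this proves \eqref{eq:tot}.

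For $\phi\in\D$ choose a bounded $\psi$ with $K_k\psi(U_k)=\phi(U_k)$, and define $G_k\phi=\wt K_k\psi$. By \eqref{eq:obs} and \eqref{eq:tot}, $G_k\phi(\wt U_k)$ does not depend on the choice of $\psi$. So $G_k$ is linear, and
\begin{align}
E\Big[\prod_j\phi_j(U_j)\Big]=E\Big[\prod_jG_j\phi_j(\wt U_j)\Big],\qquad\phi_j\in\D.\label{eq:G}
\end{align}
The pairs $(\phi,\psi)$ with $\phi$ supported in a given compact interval form a Fr\'echet space, and the projection on the first component is onto. By the open mapping theorem there are $c$ and $N$, depending on the interval, such that $\psi$ can be chosen with
\begin{align}
\|G_k\phi\|_\infty\leq\|\psi\|_\infty\leq c\max_{l\leq N}\|\phi^{(l)}\|_\infty.\label{eq:bd}
\end{align}

\textbf{Step 2: A linear equation.} By \eqref{eq:bd} and the Schwartz kernel theorem,
\[
T_k(\phi_0\otimes\cdots\otimes\phi_p)=E\Big[\wt U_k\prod_jG_j\phi_j(\wt U_j)\Big]
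\]
defines a generalized function on $\R^{p+1}$, and $\sum_kT_k=0$. Write $\phi\otimes\Phi$ for $\phi(u_k)\Phi(u_{-k})$. We claim that for $\phi\in\D$ and $\Phi\in\D(\R^p)$,
\begin{align}
E[\Phi(U_{-k})\mid U_k]=0\quad\text{implies}\quad T_k(\phi\otimes\Phi)=0.\label{eq:null}
\end{align}
Expand $\Phi$ in a Fourier series on a large cube and multiply by a cutoff in each variable. This writes $\Phi=\sum_{\bm\nu}z_{\bm\nu}\prod_{j\neq k}\phi_{\nu_j}(u_j)$, where the $z_{\bm\nu}$ decay faster than any power. By \eqref{eq:bd}, the $\phi_\nu$ have unbiased estimators $\psi_{j,\nu}(X_j)$ whose bounds grow polynomially in $\nu$. So $\Psi=\sum_{\bm\nu}z_{\bm\nu}\prod_{j\neq k}\psi_{j,\nu_j}(X_j)$ is bounded, and its conditional mean given $(U_0,\ldots,U_p,X_k)$ is $\Phi(U_{-k})$. Hence $E[\Psi\mid X_k]=0$. This is a property of the observables, so it holds in the other model too. There it reads $E[E[\Psi\mid\wt U_k]\mid X_k]=0$, and completeness gives $E[\Psi\mid\wt U_k]=0$. Thus $T_k(\phi\otimes\Phi)=E[\wt U_kG_k\phi(\wt U_k)\Psi]=0$.

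Applying \eqref{eq:rho} and \eqref{eq:null} to $\Phi-\sigma_k\rho_k\Phi$ gives
\begin{align}
T_k(\phi\otimes\Phi)=A_k(\phi\otimes\rho_k\Phi),\qquad\text{where }A_k(\phi\otimes h)=T_k(\phi\otimes\sigma_kh).\label{eq:A}
\end{align}
This holds for $\Phi\in\D(\R^p)$ if $k\geq1$ and for $\Phi\in\D(O)$ if $k=0$. For $k\geq1$, $A_k$ is a generalized function on $\R^2$, supported in $\R\times I_k$ by \eqref{eq:null}, and $A_0$ is a generalized function on $\R\times J_0$. Define $a$ on $J\times\R$ by $a(t,s)=A_k(t,t-s)$ on $J_k\times\R$, $k\geq1$, and $a(t,s)=A_0(s-t,t)$ on $J_0\times\R$. Then $a$ vanishes on $Z$. By \eqref{eq:R}, \eqref{eq:A}, and the density of sums of product test functions, $a(R\Theta)=\sum_kT_k(\Theta)=0$ for all $\Theta\in\D(C^\circ\times\R)$. Thus $a$ annihilates $\V_1$.

\textbf{Step 3: Differential operators.} By \eqref{eq:V1}, $a$ is supported in $\{s=0\}$. By Lemma \ref{lm:Q}, $a(V)=a(QV)$. On the right we may cut $a$ off outside a neighborhood of $J^*\times\{0\}$, after which it has some finite order $m$. A compactly supported generalized function of order $m$ annihilates every smooth function whose derivatives up to order $m$ vanish on its support \citep[Theorem 2.3.3]{hormander}. So $V$ may be replaced by its Taylor polynomial of degree $m$ in $s$, times a cutoff $\zeta(s)$ equal to one near zero. This gives
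\[
a(V)=\sum_{l=0}^m\int_Jb_l(t')\,\partial_s^lV(t',0)\,dt',
\]
where $l!\,b_l(t')$ is $a$ applied to $(t,s)\mapsto\zeta(s)s^lq(t,t',s)$. The $b_l$ are real and smooth.

Fix $k\geq1$. Taking $V(t,s)=\phi(t)h(t-s)$ with $\phi\in\D(J_k)$ gives $A_k(\phi\otimes h)=\int(L_k\phi)h$, where $L_k\phi=\sum_l(b_l\phi)^{(l)}$. By \eqref{eq:A}, $T_k(\phi\otimes\Phi)=E[L_k\phi(U_k)\Phi(U_{-k})]$. Now \eqref{eq:G} and \eqref{eq:tot} give
\begin{align}
G_kL_k\phi(\wt U_k)=\wt U_k\,G_k\phi(\wt U_k),\qquad\phi\in\D(J_k).\label{eq:int}
\end{align}

\textbf{Step 4: The operators have order zero.} Suppose that $L_k$ has order $d\geq1$, so that $b_d$ is not identically zero on $J_k$. Iterating \eqref{eq:int} and using \eqref{eq:G}, for every $r\geq1$ and $\phi_k\in\D(J_k)$,
\[
E\Big[L_k^r\phi_k(U_k)\prod_{j\neq k}\phi_j(U_j)\Big]=E\Big[\wt U_k^{\,r}\prod_jG_j\phi_j(\wt U_j)\Big].
\]
Take $\phi_j(u)=\zeta_j(u)e^{\ii\tau u}$, where the $\zeta_j$ are nonnegative test functions whose product is positive at a point of the support of $\mu$ with $b_d(u_k)\neq0$. Since $\sum_jU_j=0$, the exponentials on the left cancel. The left side is then a polynomial in $\tau$ with leading term $(\ii\tau)^{rd}E[b_d(U_k)^r\prod_j\zeta_j(U_j)]$, which is nonzero for even $r$. By \eqref{eq:bd} and Assumption \ref{as:model}(iv), the right side is $O(\tau^{(p+1)N})$ as $\tau\to\infty$, with $N$ independent of $r$. For large even $r$ this is a contradiction.

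So $L_k$ is multiplication by a smooth function $\lambda_k$. On $C^\circ\times\R$ we have $T_k=\lambda_k(u_k)\mu$ for $k\geq1$ and $T_0=-\sum_{k\geq1}\lambda_k(u_k)\mu$. Apply \eqref{eq:null} to $T_0$ with $\Phi=(\partial_j-\partial_k)\theta/\bar f$, where $\theta\in\D(C^\circ)$, and with $\phi=1$ on a large interval. This gives $\lambda_j'(u_j)=\lambda_k'(u_k)$ on $C^\circ$ for all $j,k\geq1$. Hence $\lambda_k(u)=\lambda u+c_k$ with a common slope $\lambda$. Put $c_0=-\sum_{k\geq1}c_k$. Then $T_k^\circ=T_k-(\lambda u_k+c_k)\mu$ vanishes on $C^\circ\times\R$ for $k=0,\ldots,p$.

\textbf{Step 5: The boundary of $C$.} The $T_k^\circ$ sum to zero and satisfy \eqref{eq:null}, so they satisfy \eqref{eq:A} with their own $A_k^\circ$. Since $\sigma_0h$ is supported in $C^\circ$, we have $A_0^\circ=0$, and $T_0^\circ$ vanishes where $\bm u\in O$. For $j\geq1$ and $\phi\in\D(J_j)$, the function $\phi\otimes\sigma_jh$ is supported in $C^\circ\times\R$. So $T_j^\circ$ vanishes where $u_j\in J_j$.

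Fix $k\geq1$ and consider the open set where $u_j\in J_j$ for all $j\neq0,k$. Every $T_j^\circ$ with $j\neq k$ vanishes there, and hence so does $T_k^\circ$. This set contains the support of $\phi\otimes\sigma_kh$ for all $\phi,h\in\D$. So $A_k^\circ=0$ and $T_k^\circ=0$ everywhere. Then $T_0^\circ=0$ as well. By \eqref{eq:G} and \eqref{eq:tot},
\begin{align}
G_k[(\lambda u+c_k)\phi](\wt U_k)=\wt U_k\,G_k\phi(\wt U_k),\qquad\phi\in\D,\quad k=0,\ldots,p.\label{eq:aff}
\end{align}

\textbf{Step 6: Equality of the models.} If $\lambda=0$ then $E[(\wt U_k-c_k)\psi(X_k)]=0$ for all $\psi\in\mathcal E_k$, so $\wt U_k=c_k$ by Definition \ref{df:reg}(ii) and completeness. By \eqref{eq:G} the $U_k$ would then be independent, which is impossible for nondegenerate variables that sum to zero. So $\lambda\neq0$. Replace $\wt U_k$ by $(\wt U_k-c_k)/\lambda$. These variables still sum to zero.

Now \eqref{eq:aff} gives $G_k(P\phi)=P\,G_k\phi$ for polynomials $P$. This extends to smooth $P$ by \eqref{eq:bd} and polynomial approximation on compact sets. In particular $\phi_1G_k\phi_2=\phi_2G_k\phi_1$, so $G_k\phi=w_k\phi$ for a locally bounded function $w_k$. By \eqref{eq:G}, $\mu=w\wt\mu$ with $w=\prod_jw_j(u_j)$.

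Use \eqref{eq:obs} with an arbitrary bounded $\psi$ in position $k$ and with $\psi_j\in\mathcal E_j$ elsewhere. Both measures are carried by the hyperplane $s=0$, on which $u_{-k}$ is a coordinate system. Hence
\[
K_k\psi(u_k)\,\mu=\wt K_k\psi(u_k)\prod_{j\neq k}w_j(u_j)\,\wt\mu.
\]
Multiplying by $w_k$ gives $w_kK_k\psi=\wt K_k\psi$ almost everywhere under $\mu$. With $\psi=1$ we obtain $w_k=1$, so $\wt\mu(w=1)=\mu(w=1)=1$. Therefore $\wt\mu=\mu$ and $\wt K_k=K_k$. By Assumption \ref{as:model}(ii), $X_k^*$ is $\mathcal M$ applied to the distribution of $X_k$ given $U_k$, so it is the same function of $U_k$ in both models. Undoing the affine change of variables, and changing the sign of $c_0$, proves the theorem.

\subsection{Proof of Theorem \ref{th:non}}

(i) Let $K_k\psi=E[\psi(X_k)\mid X^*]$ for $k=0,1$. Let $\xi$ be $X^*$ standardized, and let $\Pi h=\xi E[\xi h]$. For small $t$ define
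\[
\wt K_1=(I+t\Pi)K_1,\qquad\wt K_0=(I+t\Pi)^{-1}K_0=\Big(I-\frac{t}{1+t}\Pi\Big)K_0.
\]
These are conditional distributions given $X^*$. They have mass one because $\Pi1=0$, and they are positive for small $t$ because Laplace densities with centers in a bounded set have bounded ratios. Draw $X$ and $Y$ from them, independently given $X^*$. Since $\Pi$ is symmetric, $E[\wt K_1\psi_1\,\wt K_0\psi_0]=E[K_1\psi_1\,K_0\psi_0]$, so the distribution of the observables is unchanged. Completeness is preserved because $I+t\Pi$ is invertible. The new conditional means are
\[
\wt X^*=E[X^*]+(1+t)(X^*-E[X^*]),\qquad\wt Y^*=E[Y^*]+\frac{Y^*-E[Y^*]}{1+t}.
\]
They satisfy a linear model with slope $\beta/(1+t)^2$.

(ii) Let $\mu$ and $K_k$ be as in Section \ref{ap:id}. Put $d_0(v)=-a_0(-v)$ and $d_k(v)=a_k(v+s)$ for $k\geq1$. Let $D_k\phi(v)=d_k(v)\phi(v+s)$, acting on coordinate $k$. For bounded $\Phi$ on $\R^{p+1}$, a change of variables and \eqref{eq:diff} give
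\[
\sum_{k=0}^p\int D_k\Phi\,d\mu=\int\Phi(s-\ell_0(\bm u),\bm u)\Big[\sum_{k\geq1}a_k(u_k)f(\bm u-s\bm e_k)-a_0(\ell_0(\bm u))f(\bm u)\Big]d\bm u=0.
\]
The $D_k$ are bounded and commute, so $\int\prod_ke^{tD_k}\phi_k\,d\mu=\int\prod_k\phi_k\,d\mu$ for bounded $\phi_k$. Define
\[
w_k=e^{tD_k}1,\qquad\wt\mu=\prod_kw_k(u_k)\,\mu,\qquad\wt K_k=w_k^{-1}e^{tD_k}K_k.
\]
For small $t$ the $w_k$ are uniformly close to one, so $\wt\mu$ is a probability distribution with all moments. A shift by $rs$ changes a Laplace density by a factor of at most $e^{cr}$. So the first term of the exponential series dominates the rest, and $\wt K_k$ is a conditional distribution. The new model is observationally equivalent by construction. It is complete because $e^{tD_k}$ is invertible on finite signed measures and convolution with a Laplace density is injective.

The conditional mean of $X_k$ given $\wt U_k=v$ is a nonconstant affine function of
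\[
v+st\,\partial_t\ln w_k(v)=v+st\,d_k(v)+O(t^2),
\]
where the remainder and its derivative in $v$ are uniformly $O(t^2)$. For small $t$ this map is strictly increasing, so taking $\wt X_k^*$ to be the conditional mean gives a model of the form \eqref{eq:main}. Finally, some $d_k$ is not constant. Otherwise, taking $\Phi=\exp(\ii\sum_k\xi_ku_k)$ above would give $\sum_kd_ke^{\ii s\xi_k}=0$ for all small $\xi_k$, and all $d_k$ would vanish. For that $k$ and small $t\neq0$, the map differs from the identity by a bounded nonconstant function. So $\wt g_k$ is not affine.

\subsection{Proof of Theorem \ref{th:est}}

\textbf{Step 1: Solvability at $s=0$.} Let $\V_2=\{V\in\D(J\times\R):sV\in\V_1\}$, which contains $\V_1$. We use Lemma \ref{lm:V} with $S=\R$ to show that $\V_2=\D(J\times\R)$. Its hypothesis holds at $s_0\neq0$ by \eqref{eq:orth} and Lemma \ref{lm:exc}(i).

Let $a$ be smooth and orthogonal to $V(\cdot,0)$ for all $V\in\V_2$. By \eqref{eq:orth}, $\sum_ka_k(\ell_k(\bm u))=0$, so $a_k(t)=\lambda t+c_k$ for $k\geq1$. Let $\zeta\in\D$ equal one for $|s|$ up to the length of the longest side of $C$. For $\theta\in\D(C^\circ)$ put $\Theta=\zeta(s)\mathcal P\theta/\bar f$. Then $R\Theta(\cdot,0)=0$, so $V=R\Theta/s\in\V_2$, and
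\[
0=\int_Ja(t)V(t,0)\,dt=-\int\mathcal P\theta\sum_{k\geq1}(\lambda u_k+c_k)\,\partial_k\ln f\,d\bm u.
\]
Integrating by parts gives $\lambda(3\omega+\sum_ku_k\partial_k\omega)+\sum_kc_k\partial_k\omega=0$. By Assumption \ref{as:rank}, $a=0$, as required.

\textbf{Step 2: Instruments in the latent variables.} Fix $\theta\in\D(C^\circ)$ and let $\theta_k(\bm u,s)=\theta(\bm u-s\bm e_k)$ for $k=0,\ldots,p$. In the coordinates $(u_0,\ldots,u_p)$, $\theta_k$ is a test function of $u_{-k}$ alone, and $\theta_k(U_{-k})=\theta(\bm U)$.

Define $V$ on $J_k\times\R$ by applying formula \eqref{eq:R} to $\sum_{j\neq k}\theta_j$ and multiplying by $\zeta(s)$. The factor $\zeta$ changes nothing outside $Z$. We have $V\in\D(J\times\R)$, since for $k\geq1$ each $\theta_j$ with $j\neq k$ confines $u_k$ to a compact subset of $J_k$, and $\theta_j(\cdot,s)\in\D(O)$. At $s=0$ all $\theta_j$ equal $\theta$, so $V-pR[\theta\zeta]$ vanishes at $s=0$ and equals $s$ times a test function. By Step 1, $V\in\V_1$. So there is a $\Theta\in\D(C^\circ\times\R)$ with $R\Theta=V$ outside $Z$.

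Put $\Phi=\sum_k\theta_k-\Theta$. Then
\begin{align}
E[\Phi(t,U_{-k})\mid U_k]=E[\theta(\bm U)\mid U_k]\qquad\text{for all $t\in\R$ and $k=0,\ldots,p$},\label{eq:Phi}
\end{align}
where $t$ is in position $k$. Indeed, $\theta_k$ contributes the right side. The remainder $\sum_{j\neq k}\theta_j-\Theta$ is zero if $k\geq1$ and $t\notin J_k$, and otherwise it has conditional mean zero by \eqref{eq:rho} and \eqref{eq:R}.

\textbf{Step 3: Instruments in the observables.} For large $L$, the cube $[-L,L]^{p+1}$ contains the support of $(U_0,\ldots,U_p)$, and the restriction of $\Phi$ to the cube has a smooth periodic extension. Let $z_{\bm\nu}$ be its Fourier coefficients. By the closed graph theorem, the two maps from $\mathcal A$ to smooth functions in Assumption \ref{as:est}(ii) are continuous. The first is onto and hence open. So there are $\psi_{k,\nu}\in\mathcal A$ with $E[\psi_{k,\nu}(W_k)\mid U_k]=e^{\ii\pi\nu U_k/L}$ whose derivatives up to order $\kappa+2$ grow polynomially in $\nu$. We take $\psi_{k,0}=1$. Put
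\[
\Psi(\bm w)=\sum_{\bm\nu}z_{\bm\nu}\prod_k\psi_{k,\nu_k}(w_k)=\sum_{\bm m}\Psi_{\bm m}e^{\ii\bm m'\bm w}.
\]
Then $|\Psi_{\bm m}|$ is at most a constant times $\pi(\bm m)$.

By \eqref{eq:Phi}, for fixed $\nu_k$ the conditional mean of $\sum_{\bm\nu_{-k}}z_{\bm\nu}\prod_{j\neq k}\psi_{j,\nu_j}(W_j)$ given $U_k$ is zero if $\nu_k\neq0$, and it is $E[\theta(\bm U)\mid U_k]$ if $\nu_k=0$. Hence
\begin{align}
E[\Psi(w,\bm W_{-k})\mid U_k]=E[\theta(\bm U)\mid U_k]\qquad\text{for all $w$}.\label{eq:Psi}
\end{align}
Since $X_k$ is independent of $\bm W_{-k}$ given $U_k$, this gives $E[\Psi(\bm W)]=E[\theta(\bm U)]$ and $E[X_k\Psi(\bm W)]=E[X_k^*\theta(\bm U)]$. Taking Fourier coefficients in $w$ in \eqref{eq:Psi} also gives
\[
\sum_{\bm m_{-k}}\Psi_{\bm m}E\big[e^{\ii rW_k+\ii\bm m_{-k}'\bm W_{-k}}\big]=0\qquad\text{for $m_k\neq0$ and all $r$}.
\]
The constraint in \eqref{eq:est} forces $c_k(0,r)=0$ and makes all sums absolutely convergent. So for every feasible $(a,\bm b,c)$,
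\[
\sum_{\bm m}\Psi_{\bm m}H(\bm m;a,\bm b,c)=E\big[\theta(\bm U)\,(\alpha-a+(\bm\beta-\bm b)'\bm X^*)\big].
\]
Choose $p+1$ functions $\theta$ for which the vectors $E[\theta(\bm U)(1,\bm X^{*\prime})]$ are linearly independent. This is possible because $f>0$ on $C$. Writing $\|H\|_\pi=\sum_{\bm m}\pi(\bm m)|H(\bm m)|$, we obtain a constant $\Lambda$ such that, at every feasible point,
\begin{align}
|a-\alpha|+\|\bm b-\bm\beta\|\leq\Lambda\|H(\cdot\,;a,\bm b,c)\|_\pi.\label{eq:stab}
\end{align}

\textbf{Step 4: The rate.} By the continuity and openness noted in Step 3, the function $\sum_rc_k^*(m,r)e^{\ii rw}$ in \eqref{eq:c} can be chosen so that it and its first two derivatives grow polynomially in $m$. So there are $B_0$ and $\kappa_0$ such that $c^*$ is feasible whenever $B\geq B_0$ and $\kappa\geq\kappa_0$.

Let $\Delta_n$ be the supremum of $\|H_n-H\|_\pi$ over the feasible set. For each $\bm m$, the supremum of $|H_n-H|$ is bounded by a weighted sum of absolute deviations of sample means from their expectations. The total weight is $O(1+\sum_k|m_k|^\kappa)$, and each deviation has expectation $O(n^{-1/2})$ uniformly. Summing against $\pi(\bm m)$ gives $E[\Delta_n]=O(n^{-1/2})$. Since $H=0$ at $(\alpha,\bm\beta,c^*)$,
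\[
\|H(\cdot\,;\widehat\alpha,\widehat{\bm\beta},\widehat c)\|_\pi\leq\|H_n(\cdot\,;\widehat\alpha,\widehat{\bm\beta},\widehat c)\|_\pi+\Delta_n\leq\|H_n(\cdot\,;\alpha,\bm\beta,c^*)\|_\pi+\Delta_n\leq2\Delta_n.
\]
The theorem follows from \eqref{eq:stab}.

\end{document}
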